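# The Square-Root Threshold for Learning Item Features from Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the low-rank multinomial logit model of collaborative ranking, each user ranks $k$ random items according to a preference matrix of rank $r$. The known guarantees need $k\gg r$, however many users there are. We ask how far this can be lowered when the goal is to learn the item features, that is, the Gram matrix of the columns. Two numerical entries per user are known to suffice for this task. For rankings we show that the threshold is $\sqrt r$. With polynomially many users, lists of length $r^{1/2+\delta}$ give polynomially small error. With lists of length $r^{1/2-\delta}$, every estimator has at least inverse polylogarithmic error, and a leading right singular subspace cannot be distinguished from an orthogonal one. With independent pairwise comparisons in place of a ranking, even $r^{1-\delta}$ answers per user leave a constant error.

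## 1 Introduction

A recommendation system typically has many users and hears little from each. It may be unable to learn any one user's taste and still hope to learn how the items relate to one another.

Oh, Thekumparampil and Xu [1] describe $d_1$ users and $d_2$ items by a rank-$r$ matrix $\Theta$ in the MultiNomial Logit (MNL) model. From one ranking of $k$ items per user, they estimate $\Theta$ with root mean squared error $\sqrt{r(d_1+d_2)/(kd_1)}$, up to logarithms. This requires $k\gg r$, as it must, because each user has $r$ parameters. That count does not apply to the item Gram matrix
$$G=\frac{\Theta^T\Theta}{d_1d_2},$$
which determines the right singular vectors, the singular values, and hence the item embedding up to rotation. Indeed, $G$ can be estimated from two numerical entries per row once $d_1\gg r^2d_2\log d_2$ [4]. We study the same question for two kinds of ordinal data:

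- *Rankings.* Each user orders $k$ random items, as in [1].
- *Pairwise comparisons.* Each user compares $k$ independent random pairs, in the spirit of [3].

**Contribution.** We prove that, with polynomially many users, the requirement $k\gg r$ can be lowered to $k\gg\sqrt r$ for estimating $G$ from rankings. No smaller power of $r$ permits a polynomial rate. For pairwise comparisons, no power of $r$ below the first permits even consistency. We assume only low rank and bounded entries.

A ranking reveals a user's utilities up to a monotone transformation that depends on the user. For the upper bound, we show that this transformation solves a monotone integral equation. Its coefficients are inner products in $O(r)$ dimensions, so about $\sqrt r$ items suffice to estimate them.

The lower bound must rule out pooling the rare informative users when lists are shorter. Its core is an algebraic fact: the variance of the scores is not a linear functional of ranking laws with a bounded number of coinciding scores.

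**Related work.** The guarantees of [1], its journal version [2], and [3] are informative only with more than $r$ observations per user. Estimating $G$ or the row space from fewer numerical entries is studied in [4, 5, 6]. For ordinal data, short lists are known to suffice under distributional assumptions on the users, such as a finite mixture [7] or a correlated probit model [8]. Here the users are arbitrary. We know of no earlier bound on the list length needed for $G$ in this setting.

Several ingredients come from earlier work. Signal strength can be estimated from square-root-of-dimension samples [9]. Learning a subspace first, then using about $\sqrt r$ samples per task inside it, appears in [10] for mixed linear regression. Unknown response transformations are classical in fixed dimension [11]. We use the method of two matching priors [12] and the copulas of shared frailty models [13]. Our induction over diagonals resembles the diagonal filtration in Gelfand–Fuks cohomology [14].

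Section 2 gives the model and the estimator. Section 3 treats rankings and Section 4 treats pairwise comparisons. Proofs are in the appendices.

**Notations.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For functions on $(0,1)$, integrals, variances and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to Lebesgue measure, and $1_x$ is the indicator of $(x,1)$. We write $\mathbf 1$ for the all-ones vector, $\gamma$ for Euler's constant, $d=d_1+d_2$, and $\operatorname{avg}_i=d_1^{-1}\sum_i$. Constants in $\lesssim$ and $\asymp$ depend only on the entry bound $\alpha$.

## 2 Model and Algorithm

### 2.1 MNL model with short lists

Let $\Omega$ be the set of $d_1\times d_2$ matrices with rank at most $r$, entries in $[-\alpha,\alpha]$, and zero row sums. User $i$ has $k$ slots, filled with independent uniform items $j_{i,1},\dots,j_{i,k}$. Slot $\ell$ receives the latent time
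$$T_{i,\ell}=\exp(-\Theta_{i,j_{i,\ell}})\,E_{i,\ell},$$
where the $E_{i,\ell}$ are independent standard exponentials. We observe the items and the increasing order of the times. The utility $-\log T_{i,\ell}$ is the score plus Gumbel noise, so this is the sampling model of [1].

Let $\theta_i$ be row $i$ divided by $\sqrt{d_2}$, so that $G=\operatorname{avg}_i\theta_i\theta_i^T$. We call $s_i^2=\|\theta_i\|^2$ the *strength* of user $i$'s preferences. Since $\|G\|_*=\operatorname{avg}_i s_i^2\le\alpha^2$, we measure error in nuclear norm.

### 2.2 Calibrating a ranking

For a distribution $\nu$ on $[e^{-\alpha},e^\alpha]$, draw $w\sim\nu$ and let $T$ be exponential with rate $w$. Let $\mathcal Q$ be the set of quantile functions of $\log T$ obtained in this way.

Fix a user and drop the index $i$. Then $\log T=\psi(X)$ with $X$ uniform on $(0,1)$ and $\psi\in\mathcal Q$. The ranking nearly reveals $X$, but $\psi$ is unknown. Define $A:L^2(0,1)\to\mathbb R^{d_2}$ by
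$$(Af)_j=\mathbb E[f(X)\mid\text{the item is }j]/\sqrt{d_2}.$$
Then $\|A\|\le1$ and $A\psi=-\theta-\gamma\mathbf 1/\sqrt{d_2}$. For $\chi\in\mathcal Q$ put
$$h_\chi(x)=\int_x^1\log\big(e^{\chi(x')}-e^{\chi(x)}\big)\,dx'.$$
With $t=e^{\psi(x)}$, we have $h_\psi(x)=\mathbb E[\log(T-t);T>t]$. Given the item and $T>t$, the variable $T-t$ is distributed as $T$ given the item. Hence
$$h_\psi(x)=\langle A\psi,A1_x\rangle.\tag{1}$$
The vector $A\psi$ lies in the span of $\mathbf 1$ and the row space of $\Theta$. The inner product can therefore be computed in low dimension.

The estimator solves an empirical version of (1). Set
$$\rho=\frac{(d_2+k)\log^2d}{kd_1},\qquad\varepsilon=\frac{\sqrt r}{k}+r\sqrt\rho,\qquad b=\lfloor\varepsilon^{-1/8}\rfloor.$$
If $\varepsilon\ge1/7$, output zero. Otherwise split each user's slots into groups $0,\dots,6$ of size $n=\lfloor k/7\rfloor$. Let $\hat X_{i,\ell}$ be the fraction of group 0 ranked ahead of slot $\ell$. Let $\Pi$ average a function over $b$ equal subintervals of $[0,1]$. For $g=1,\dots,6$ define
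$$\hat A_i^{(g)}f=\frac{\sqrt{d_2}}n\sum_{\ell\in\text{group }g}(\Pi f)(\hat X_{i,\ell})\,e_{j_{i,\ell}}.$$
In the orthonormal basis of normalized interval indicators, this is a $d_2\times b$ matrix.

1. *Subspace.* Let $\hat H$ be the symmetric part of $\operatorname{avg}_i\hat A_i^{(1)}\hat A_i^{(2)T}$. Let $P$ project onto the span of $\mathbf 1$ and the top $\min(rb^2,d_2)$ eigenvectors of $\hat H$.
2. *Calibration.* For each user choose $\hat\psi_i\in\mathcal Q$ minimizing, to within $1/b$, the $L^1$ norm of
$$\hat R_{i,\chi}(x)=h_\chi(x)-\langle P\hat A_i^{(3)}\chi,P\hat A_i^{(4)}1_x\rangle.$$
Put $f_i=\int\hat\psi_i-\hat\psi_i$ and $\hat s_i^2=\operatorname{Var}\hat\psi_i-\pi^2/6$.
3. *Averaging.* Let $\hat G$ be a best rank-$r$ approximation of
$$\hat G_0=\operatorname{avg}_i(\hat A_i^{(5)}f_i)(\hat A_i^{(6)}f_i)^T.$$

## 3 Item features from $k$-wise rankings

### 3.1 Performance guarantee

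**Theorem 1.** *For every $\Theta\in\Omega$,*
$$\mathbb E\|\hat G-G\|_*+\mathbb E\operatorname{avg}_i|\hat s_i^2-s_i^2|\ \lesssim\ \left(\frac{\sqrt r}{k}+r\log d\sqrt{\frac{d_2+k}{kd_1}}\right)^{1/192}.$$

Appendix A contains the proof. For $k\le d_2$, the estimator is consistent once $k\gg\sqrt r$ and $kd_1\gg r^2d_2\log^2d$. Up to logarithms, this is the total number of observations used in [4] for numerical entries.

The theorem also recovers singular subspaces. Let $P_q(G)$ project onto the top $q$ eigenvectors of $G$, and let $\hat P$ do the same for the symmetric part of $\hat G$. Then
$$\tfrac12\big(\lambda_q(G)-\lambda_{q+1}(G)\big)\|\hat P-P_q(G)\|_F^2\le\operatorname{tr}G(P_q(G)-\hat P)\le\|\hat G-G\|_*.\tag{2}$$

### 3.2 Information-theoretic lower bound

Our main result is that no polynomial number of users makes up for shorter lists.

**Theorem 2.** *For every $\alpha>0$ and integer $m\ge1$ there are $C$ and $r_0$ such that the following hold whenever $d_2\ge r\ge r_0$ and*
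$$r^3\le d_1\le(r/k^2)^m.$$

*(a) $\displaystyle\inf_{\hat G}\sup_{\Theta\in\Omega}\mathbb E\|\hat G-G\|_*\ge(\log d_1)^{-C}$.*

*(b) Let $q=\lfloor r/2\rfloor$ and suppose $(q+1)^2$ divides $d_2$. For every estimator $\hat P$ there is $\Theta\in\Omega$ with*
$$\lambda_q(G)-\lambda_{q+1}(G)\ge\frac{(\log d_1)^{-C}}q\qquad\text{and}\qquad\mathbb P\Big\{\|\hat P-P_q(G)\|_F^2\ge\frac q4\Big\}\ge\frac13.$$

Appendix B contains the proof. Part (a) holds even for estimating $\operatorname{tr}G$. If two noisy utilities per user were observed, their squared difference would estimate this trace at rate $d_1^{-1/2}$. The obstruction thus comes from observing only the order.

Theorems 1 and 2 together locate the threshold.

**Corollary 3.1 (Square-root threshold).** *Fix $\alpha,\kappa,c>0$. Let $r\to\infty$ with $k=\lceil r^\kappa\rceil$, $d_2\ge r$ and $r^2d_2\le d_1\le r^c$. The minimax risk for $G$ is at most $r^{-\Omega(1)}$ if $\kappa>1/2$, and at least $(\log r)^{-O(1)}$ if $\kappa<1/2$.*

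By (2), subspaces with the eigengap of Theorem 2(b) are recovered with vanishing relative error when $\kappa>1/2$. For them the transition is from constant error to consistency. For individual strengths, the threshold is sharp up to constants and holds with any number of users.

**Proposition 3.2 (Preference strengths).** *If $d_2\ge r\ge8$ and $k^2\le r/2$, then for every $d_1$,*
$$\inf_{\hat s}\sup_{\Theta\in\Omega}\mathbb E\operatorname{avg}_i|\hat s_i^2-s_i^2|\ge\alpha^2/32.$$

## 4 Item features from pairwise comparisons

Now suppose each user ranks $k$ independent uniform pairs, with fresh noise for each pair. For estimating $\Theta$, the known rates make $k$ comparisons as valuable as one ranking of $k$ items, up to logarithms [2]. For $G$ the two differ.

**Theorem 3.** *For every $\alpha>0$ and integer $m\ge1$ there are $c>0$ and $r_0$ such that, if $d_2\ge r\ge r_0$ and $r^3\le d_1\le(r/k)^m$, then under pairwise sampling*
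$$\inf_{\hat G}\sup_{\Theta\in\Omega}\mathbb E\|\hat G-G\|_*\ge c.$$

Thus, for $1/2<\kappa<1$ in Corollary 3.1, rankings give a consistent estimator and comparisons do not. Proposition 3.2 and Theorem 3 are proved in Appendix C.

## 5 Discussion

Three questions remain. (a) Theorem 2 excludes polynomial rates below $\sqrt r$ but not slow consistency, and its exponent $C$ is not explicit. Is the risk bounded below by a constant? (b) Theorem 2(b) concerns a leading singular subspace. We do not know the threshold for the full row space of a well-conditioned matrix. (c) We have not optimized the exponent in Theorem 1 or the cost of the calibration step, which depends on a user's data only through a $b\times b$ matrix.

## References

[1] S. Oh, K. K. Thekumparampil, J. Xu. Collaboratively learning preferences from ordinal data. NeurIPS, 2015.

[2] S. Negahban, S. Oh, K. K. Thekumparampil, J. Xu. Learning from comparisons and choices. *JMLR*, 2018.

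[3] Y. Lu, S. Negahban. Individualized rank aggregation using nuclear norm regularization. Allerton, 2015.

[4] S. Cao, P. Liang, G. Valiant. One-sided matrix completion from two observations per row. ICML, 2023.

[5] C. Cai, G. Li, Y. Chi, H. V. Poor, Y. Chen. Subspace estimation from unbalanced and incomplete data matrices. *Ann. Statist.*, 2021.

[6] H. R. Zhang, Z. Zhang, H. L. Nguyen, G. Lan. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213.

[7] S. Oh, D. Shah. Learning mixed multinomial logit model from ordinal data. NeurIPS, 2014.

[8] Y. Cherapanamjeri, C. Daskalakis, G. Farina, S. Mohammadpour. Learning correlated reward models: statistical barriers and opportunities. arXiv:2510.15839.

[9] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.

[10] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. ICML, 2020.

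[11] J. Horowitz. Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica*, 1996.

[12] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[13] D. Oakes. Bivariate survival models induced by frailties. *JASA*, 1989.

[14] D. B. Fuks. *Cohomology of Infinite-Dimensional Lie Algebras.* Consultants Bureau, 1986.

[15] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.

[16] M. Brodmann, R. Sharp. *Local Cohomology.* Cambridge University Press, 1998.

# Appendix

## A Proof of Theorem 1

We may assume $\varepsilon<1/7$. Then $\rho\le1$, $r\sqrt\rho\le\varepsilon\le b^{-8}$, $1/n\lesssim\varepsilon$ and $r/n^2\lesssim\varepsilon^2$.

Write $y(x)=-\log(1-x)$. Each mixture defining $\mathcal Q$ has hazard rate in $[e^{-\alpha},e^\alpha]$. So for $\chi\in\mathcal Q$,
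$$|\chi-\log y|\le\alpha,\qquad\chi'(x)\asymp\frac1{(1-x)y(x)}\le\frac1{x(1-x)}.\tag{3}$$
The oscillation of $\chi$ on the $s$-th subinterval from either end is $O(1/s)$ for $s\ge2$. On the two end intervals, $\chi$ has bounded variance. Hence
$$\|\chi\|_2\lesssim1,\qquad\|\chi-\Pi\chi\|_2^2\lesssim1/b,\qquad\|1_x-\Pi1_x\|_2^2\le1/b.\tag{4}$$

The first key lemma says that (1) is stably solvable inside any subspace containing $\mathbf 1$. The second controls averages over users.

**Lemma A.1 (Stability).** *Let $P$ be an orthogonal projection with $P\mathbf 1=\mathbf 1$, and put $R_\chi(x)=h_\chi(x)-\langle PA\chi,PA1_x\rangle$. For $\chi,\psi\in\mathcal Q$,*
$$\operatorname{Var}(\chi-\psi)\lesssim\|R_\chi-R_\psi\|_1^{1/6}.$$

**Lemma A.2.** *Let $a_i,a_i'$ be independent vectors, each of the form $(\sqrt{d_2}/n)\sum_{\ell\le n}Z_\ell e_{j_\ell}$, with i.i.d. pairs $(j_\ell,Z_\ell)$, uniform $j_\ell$, and $|Z_\ell|\le B$. Then $\|\mathbb Ea_i\|\le B$, $\operatorname{Cov}a_i\preceq(B^2/n)I$, and*
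$$\mathbb E\big\|\operatorname{avg}_i(a_ia_i'^T-\mathbb Ea_ia_i'^T)\big\|\lesssim B^2\sqrt\rho.$$

**The reference group.** Given all the times in group 0, the matrices $\hat A_i^{(g)}$ are independent, with mean $\tilde A_i$ satisfying $\|\tilde A_i\|_F^2\le b$. Their columns have the form in Lemma A.2 with $B=\sqrt b$.

Let $\Delta$ be the uniform error of a user's empirical distribution function from group 0. Then $|\hat X-X|\le\Delta$, and $\mathbb E\Delta\lesssim n^{-1/2}$ by the Dvoretzky–Kiefer–Wolfowitz inequality. A given interval contains exactly one of $X,\hat X$ with conditional probability at most $4\Delta$. Therefore
$$\mathbb E\|\tilde A_i-A_i\Pi\|_F^2\lesssim b^2n^{-1/2}\lesssim b^{-2}.\tag{5}$$

**Step 1.** The matrix $H=\operatorname{avg}_i\tilde A_i\tilde A_i^T$ has trace at most $b$. Lemma A.2, applied column by column, gives $\mathbb E\|\hat H-H\|\lesssim b^2\sqrt\rho$. By Weyl's inequality, every unit vector $u\in\ker P$ satisfies
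$$u^THu\le\frac1{rb}+2\|\hat H-H\|.$$
Let $Q$ project onto the image of the row space under $I-P$. It has rank at most $r$, and $(I-P)\theta_i=-QA_i\psi_i$. Replacing $A_i$ by $\tilde A_i$ using (4) and (5), we get
$$\mathbb E\operatorname{avg}_i\|(I-P)\theta_i\|^2\lesssim\frac1b+\mathbb E\operatorname{tr}(QH)\lesssim\frac1b+b^2r\sqrt\rho\lesssim\frac1b.\tag{6}$$

**Step 2.** Given groups 0–2, each entry of $\hat A_i^{(3)T}P\hat A_i^{(4)}$ has variance at most $2b^2/n+b^2\operatorname{rank}(P)/n^2$. So this matrix is within $O(b^{-2})$ of $\tilde A_i^TP\tilde A_i$ in expected Frobenius norm. By (5), the latter is within $O(b^{-1/2})$ of $\Pi A_i^TPA_i\Pi$ in expected spectral norm. With (4),
$$\mathbb E\sup_{\chi\in\mathcal Q,\,x}|\hat R_{i,\chi}(x)-R_{i,\chi}(x)|\lesssim b^{-1/2}.$$
By (1), $|R_{i,\psi_i}|\le\|(I-P)\theta_i\|$. The choice of $\hat\psi_i$ and (6) now give
$$\mathbb E\operatorname{avg}_i\|R_{i,\hat\psi_i}-R_{i,\psi_i}\|_1\lesssim b^{-1/2}.$$
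Lemma A.1 and Jensen's inequality yield
$$\mathbb E\operatorname{avg}_i\operatorname{Var}(\hat\psi_i-\psi_i)\lesssim b^{-1/12}.\tag{7}$$
Since $\operatorname{Var}\psi_i=s_i^2+\pi^2/6$, the mean error in the strengths is $O(b^{-1/24})=O(\varepsilon^{1/192})$.

**Step 3.** We have $\theta_i=A_i(\int\psi_i-\psi_i)$. Put $\tilde\theta_i=\tilde A_if_i$ and $\tilde G=\operatorname{avg}_i\tilde\theta_i\tilde\theta_i^T$. By (4), (5) and (7), $\mathbb E\operatorname{avg}_i\|\tilde\theta_i-\theta_i\|^2\lesssim b^{-1/12}$. Hence $\mathbb E\|\tilde G-G\|_*\lesssim b^{-1/24}$.

Given groups 0–4, Lemma A.2 applies with $B=\sup_i\|\Pi f_i\|_\infty\lesssim\sqrt b$. It gives $\mathbb E\|\hat G_0-\tilde G\|\lesssim b\sqrt\rho$.

Let $\|\cdot\|_{(2r)}$ be the sum of the top $2r$ singular values. The truncated singular value decomposition is optimal in this norm too, by Mirsky's theorem. As $\hat G-G$ has rank at most $2r$,
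$$\|\hat G-G\|_*\le2\|\hat G_0-G\|_{(2r)}\le4r\|\hat G_0-\tilde G\|+2\|\tilde G-G\|_*.$$
The expectation is $O(b\varepsilon+b^{-1/24})=O(\varepsilon^{1/192})$. ∎

### A.1 Proof of Lemma A.1

Let $\delta=\chi-\psi$ and $\eta=\|R_\chi-R_\psi\|_1$. By (3), $|\delta|\le2\alpha$. We bound
$$I=\int_0^1(R_\chi-R_\psi)\,\delta'\,dx$$
from both sides.

The form $B(f,g)=\int fg-\langle PAf,PAg\rangle$ is positive semidefinite, has norm at most 1, and satisfies $B(f,1)=0$. We can write $R_\chi(x)=B(\chi,1_x)-m_\chi(x)$, where
$$m_\chi(x)=-\int_x^1\log\big(1-e^{\chi(x)-\chi(x')}\big)\,dx'.$$

*Upper bound.* Let $T=E/w$ be such that $\log T$ has quantile function $\chi$. Memorylessness gives $m_\chi(x)=\operatorname{Cov}(\log E,\mathbb I\{T>e^{\chi(x)}\})$. By Cauchy–Schwarz, both parts of $R_\chi(x)$ are $O(\sqrt{x(1-x)})$, and likewise for $R_\psi$. Splitting the integral at $a$ and $1-a$ and using (3) gives $I\lesssim\eta/a+\sqrt a$ for every $a>0$. Thus $I\lesssim\eta^{1/3}$.

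*Lower bound.* The identity
$$\delta-\int\delta=\int_0^1\big(1_x-(1-x)\big)\delta'(x)\,dx$$
holds with absolute convergence in $L^2$. So $B$ contributes $B(\delta,\delta)\ge0$ to $I$. Put
$$\chi_s=\psi+s\delta,\qquad z=\chi_s(x')-\chi_s(x),\qquad U=\delta(x')-\delta(x),\qquad K(z)=\frac1{e^z-1}.$$
Differentiating $m_{\chi_s}$ in $s$ gives
$$I\ge\int_0^1\!ds\int_0^1\!dx'\int_0^{x'}K(z)\,U\,\delta'(x)\,dx.$$
The functions $\chi_s$ satisfy (3), so $|\delta'|\lesssim\chi_s'$ and $|U|\lesssim z$. The inner integral is thus absolutely bounded by a multiple of $\int_0^\infty zK(z)\,dz$, which justifies Fubini's theorem.

Now $U\delta'(x)=-\frac12\partial_xU^2$, and $K(z)U^2\lesssim z^2K(z)$ vanishes at both endpoints. Integration by parts turns the inner integral into
$$\frac12\int_0^{x'}U^2\,|K'(z)|\,\chi_s'(x)\,dx.$$
Since $|K'(z)|\ge e^{-z}$, (3) gives $|K'(z)|\chi_s'(x)\gtrsim1/y(x')$. Finally, by Cauchy–Schwarz,
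$$\operatorname{Var}\delta=\iint_{x<x'}U^2\le\Big(\iint_{x<x'}\frac{U^2}{y(x')}\Big)^{1/2}\Big(\iint_{x<x'}U^2y(x')\Big)^{1/2}\lesssim\sqrt I\lesssim\eta^{1/6}.\qquad∎$$

### A.2 Proof of Lemma A.2

The first two claims follow from the uniformity of $j_\ell$. For the third we use [15, Theorem I]: independent centered $d_2\times d_2$ matrices $S_i$ satisfy
$$\mathbb E\Big\|\sum_i S_i\Big\|\lesssim\sqrt{v\log(2d_2)}+L\log(2d_2),$$
where $v=\max\{\|\sum\mathbb ES_iS_i^T\|,\|\sum\mathbb ES_i^TS_i\|\}$ and $L^2=\mathbb E\max_i\|S_i\|^2$.

Here $\mathbb E\|a_i\|^2\le B^2(1+d_2/n)$ and $\|\mathbb Ea_ia_i^T\|\le2B^2$, so $v\lesssim B^4(1+d_2/n)/d_1$.

Let $n_*$ be the largest multiplicity of an item in any of the $2d_1$ vectors. Then $\|a_i\|^2\le B^2d_2n_*/n$, and Chernoff's bound gives $\mathbb En_*^2\lesssim(n/d_2+\log d)^2$. Hence $L\lesssim B^2(1+d_2\log d/n)/d_1$. The resulting bound is $O(B^2(\sqrt\rho+\rho))$, and $\rho\le1$. ∎

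## B Proof of the information-theoretic lower bound in Theorem 2

For a distribution $\nu$ of positive weights, write
$$g_\nu(t)=-\log\int e^{-wt}\,d\nu(w),\qquad\lambda_\nu=g_\nu^{-1},\qquad\sigma^2(\nu)=\operatorname{Var}_\nu(\log w).$$
Let $\mathcal P$ be a partition of a set of slots. Give each class an independent weight from $\nu$, and give its slots conditionally independent exponential times with that rate. Let $Q_{\nu,\mathcal P}$ be the joint law of the variables $Y_\ell=g_\nu(T_\ell)$. These have the same order as the times, and each is standard exponential. Their joint survival function is
$$S_{\nu,\mathcal P}(y)=\prod_{B\in\mathcal P}\exp\Big(-g_\nu\Big(\sum_{\ell\in B}\lambda_\nu(y_\ell)\Big)\Big).\tag{8}$$
In particular, singleton classes carry no information about $\nu$.

**Lemma B.1 (Matching priors).** *For each $n$ there is $C$ such that, for all large integers $J$, there are priors $\pi_0,\pi_1$ on distributions $\nu$ supported in $[1,1+1/J]$ with the following properties.*

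*(i) For every partition $\mathcal P$ of at most $n$ slots, the mixtures $\int Q_{\nu,\mathcal P}\,d\pi_h$, $h=0,1$, are within $C2^{-J}$ in total variation.*

*(ii) The means $\sigma_h^2=\int\sigma^2(\nu)\,d\pi_h$ satisfy $\Delta:=\sigma_0^2-\sigma_1^2\ge J^{-C}$.*

Apply the lemma with $n=2m$ and $J=\lceil3\log d_1\rceil$.

**Part (a).** Split the items into $r$ blocks of relative sizes $\mu_B\le2/r$. Under hypothesis $h$, each user independently draws $\nu\sim\pi_h$ and then i.i.d. block weights $w_B\sim\nu$. Her row is $\log w_B$ on block $B$, minus its mean. This gives $\Theta\in\Omega$ for large $r$.

Call a slot a *repeat* if its block occurred in an earlier slot. A user has more than $m$ repeats with probability at most
$$\binom k{m+1}\Big(\frac{2k}r\Big)^{m+1}\le2^{m+1}d_1^{-1-1/m}.$$
Otherwise at most $2m$ slots lie in non-singleton classes, and (i) applies given her items. Her data therefore have laws within $o(1/d_1)$ under the two hypotheses. The full data have laws within $o(1)$, so every test has average error $1/2-o(1)$.

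Under hypothesis $h$, $\operatorname{tr}G$ has mean $(1-\sum\mu_B^2)\sigma_h^2$ and variance at most $\alpha^4/d_1=o(\Delta^2)$. The means differ by at least $\Delta/2$. So every estimator misses $\operatorname{tr}G$ by at least $\Delta/8$ with average probability at least $1/2-o(1)$. Since $\|\hat G-G\|_*\ge|\operatorname{tr}\hat G-\operatorname{tr}G|$, part (a) follows after enlarging $C$.

**Part (b).** Arrange the items in a $(q+1)\times(q+1)$ grid of equal cells. Its rows and columns give two partitions, indexed by $a=0,1$. Let $P_a$ project onto the centered vectors that are constant on the blocks of partition $a$. These projections have rank $q$, and $P_0P_1=0$.

Under hypothesis $h$, each user picks $a$ uniformly. She then draws her row as before, using partition $a$ and the prior $\pi_{(a+h)\bmod2}$. The rank is at most $2q\le r$, and the hypotheses are again within $o(1)$ in total variation. Moreover,
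$$\mathbb EG=\frac{\sigma_0^2P_h+\sigma_1^2P_{1-h}}{2(q+1)},\qquad\mathbb E\|G-\mathbb EG\|_F\le\frac{\alpha^2}{\sqrt{d_1}}=o(\Delta/q),$$
using $d_1\ge r^3$. By the Weyl and Davis–Kahan inequalities, with probability $1-o(1)$ the eigengap is at least $\Delta/(4q)$ and $\|P_q(G)-P_h\|_F=o(1)$. As $\|P_0-P_1\|_F=\sqrt{2q}$, an estimate with squared error below $q/4$ then identifies $h$. This proves (b). ∎

### B.1 Proof of Lemma B.1

For $z=(p,x)\in\mathbb R^{2N}$ let
$$\nu_z=\Big(1-\sum_ip_i\Big)\delta_1+\sum_ip_i\delta_{1+x_i}.$$
Then $e^{-g_{\nu_z}(t)}=e^{-t}(1+V_z(t))$, where $V_z(t)=\sum_ip_i(e^{-x_it}-1)$. We start from an exact, infinitesimal form of the matching.

**Lemma B.2.** *For each $n$ there are $N$ and a constant-coefficient differential operator $D$ in $z$ such that, at $z=0$,*
$$D1=0,\qquad D\sigma^2(\nu_z)=1,\qquad DS_{\nu_z,\mathcal P}(y)=0$$
*for all $y$ and all partitions $\mathcal P$ of at most $n$ slots.*

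In this subsection constants depend only on $n$. Let $\mathcal K=[0,1/J]^{2N}$. By Markov's polynomial inequality, a partial derivative increases the supremum on $\mathcal K$ of a polynomial $f$ of degree at most $J$ by a factor of at most $2J^3$. Hence $|Df(0)|\le J^{C'}\sup_{\mathcal K}|f|$ for these polynomials.

By Hahn–Banach, there is a signed measure $\mu$ on $\mathcal K$ with $\|\mu\|\le J^{C'}$ that represents $Df(0)$ on them. It is nonzero and has total mass zero. So $2\mu/\|\mu\|=\pi_0-\pi_1$ for probability measures $\pi_0,\pi_1$.

If $f$ is holomorphic on the polydisc $\|z\|_\infty\le2/J$, its Taylor remainder after degree $J$ is at most $2^{-J}\sup|f|$ on $\mathcal K$. This follows from Cauchy's estimate for $\zeta\mapsto f(\zeta z)$ on $|\zeta|\le2$. Thus
$$\Big|\int f\,d(\pi_0-\pi_1)-\frac{2Df(0)}{\|\mu\|}\Big|\le2^{1-J}\sup|f|.\tag{9}$$
Taking $f=\sigma^2(\nu_z)$ gives (ii).

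For $z$ in the polydisc and complex $|t|\le2nJ$, we have $V_z(t)=O(1/J)$, so $g_{\nu_z}(t)=t+O(1/J)$. By Rouché's theorem, $\lambda_{\nu_z}(y)=y+O(1/J)$ is jointly holomorphic in $z$ and $|y|\le J+2$. So (8) is holomorphic there and is $O(e^{-\operatorname{Re}\sum y_\ell})$.

Cauchy's estimate in $y$ shows that the density of $Q_{\nu_z,\mathcal P}$ is holomorphic in $z$ and is $O(e^{-\sum y_\ell})$ when all $y_\ell\in[0,J]$. The operator $D$ annihilates it at $z=0$. Apply (9) and integrate over this box. Both mixtures put mass at most $ne^{-J}$ outside the box, which gives (i). ∎

### B.2 Proof of Lemma B.2

We expand (8) formally around $\lambda(y)=y$. The following definitions record the structure of the expansion.

For a finite set $S$, let $\mathcal J_S$ be the ring of formal series in variables $v_{j,s}$, with $j\in S$ and $s\ge0$, whose homogeneous parts are polynomials. Write $\mathcal J=\mathcal J_{[M]}$. Given a polynomial $v$, let $\Phi[v]$ be the result of substituting $v^{(s)}(y_j)$ for $v_{j,s}$ in $\Phi\in\mathcal J$. For $e\in\mathbb R^M$ define the commuting derivations
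$$D_e=\sum_{j,s}e_j\,v_{j,s+1}\frac{\partial}{\partial v_{j,s}},\qquad\tau_e=\sum_je_j\frac{\partial}{\partial v_{j,0}}.$$
Note that $(D_e\Phi)[v]=\partial_e(\Phi[v])$.

A *term with $M$ points* is a triple $(\Sigma,\Phi,L)$ consisting of:

- a linear subspace $\Sigma\subseteq\mathbb R^M$;
- a series $\Phi\in\mathcal J$ killed by a power of $\tau_e$ for each $e\in\Sigma$;
- an arbitrary linear functional $L$ on polynomials on $\Sigma$.

A term defines the formal functional $v\mapsto L(\Phi[v]|_\Sigma)$, read degree by degree in $v$. The target is the formal Taylor series
$$\mathcal T(v)=\operatorname{Var}\log(Y+v(Y)),\qquad Y\sim\mathrm{Exp}(1),\quad v\in y\mathbb R[y].$$

**Lemma B.3.** *No finite sum of terms agrees with $\mathcal T$ on $y\mathbb R[y]$ in all positive degrees.*

Write $e^{-g}=e^{-t}(1+V)$, and expand $e^{\sum y_\ell}S_{\mathcal P}(y)$ and $\operatorname{Var}\log T=\sigma^2+\pi^2/6$ in powers of $V$. For the first we use formal inversion. For the second we use $\mathbb Eh(T)=-\int h\,d(e^{-g})$. On $V\in t\mathbb R[t]$, the coefficients are polynomials in $y$ and real numbers, respectively.

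At $z=0$, the operator $\prod_i\partial_{p_i}(-\partial_{x_i})^{s_i}$ with $s_i\ge1$ extracts the multilinear coefficient at $(t^{s_1},t^{s_2},\dots)$. Suppose Lemma B.2 fails. Then every finite linear relation that holds among these coefficients for all the $S_{\mathcal P}$ also holds for $\sigma^2$. By linear algebra, there are linear functionals $L_{\mathcal P}$ on polynomials such that, in all positive degrees,
$$\operatorname{Var}\log T=\sum_{\mathcal P}L_{\mathcal P}\big(e^{\sum y_\ell}S_{\mathcal P}\big),\qquad V\in t\mathbb R[t].\tag{10}$$

For $v\in t\mathbb R[t]$, substitute
$$V=e^t\sum_{s\ge1}\frac{(-\partial_t)^{s-1}(v^se^{-t})}{s!}.$$
Each summand lies in $t\mathbb R[t]$. By Lagrange inversion, this is the series for which $\lambda(y)=y+v(y)$. For $h=\log$ or $\log^2$, integration by parts gives
$$\mathbb Eh(T)=\sum_{s\ge0}\frac1{s!}\int_0^\infty h^{(s)}v^se^{-t}\,dt.$$
The boundary terms vanish because $v(0)=0$. So the left side of (10) becomes $\mathcal T(v)$.

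On the right, put $y_B=\sum_{\ell\in B}y_\ell$. Then $e^{\sum y_\ell}S_{\mathcal P}=\exp(-\sum_Bh_B)$, where $h_B$ is the unique formal solution without constant term of
$$h_B+\sum_{s\ge1}\frac{v^{(s)}(y_B)}{s!}h_B^s=\sum_{\ell\in B}v(y_\ell)-v(y_B).$$
Take the $y_\ell$ and $y_B$ as points, and let $\Sigma$ be defined by $y_B=\sum_{\ell\in B}y_\ell$. Undifferentiated values of $v$ enter only through the right side, which $\tau_e$ kills for $e\in\Sigma$. Each summand of (10) is therefore a term, contradicting Lemma B.3. ∎

### B.3 Proof of Lemma B.3

We first reduce any representation of $\mathcal T$ to terms with at most two points, and then rule those out.

**Polarization.** Identify the $N$-linear coefficient of a formal functional with a linear functional on $\mathbb R[x_1,\dots,x_N]$, through the products $v_1(x_1)\cdots v_N(x_N)$. For a term this functional is
$$u\mapsto\sum_{a:[N]\to[M]}L\big((\Phi_a(\partial)u)\circ\iota_a\big),\qquad\iota_a(y)=(y_{a(1)},\dots,y_{a(N)}),\quad y\in\Sigma.\tag{11}$$
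Here $\Phi_a(\xi)$ is the coefficient of $\epsilon_1\cdots\epsilon_N$ after substituting $v_{j,s}=\sum_{a(i)=j}\epsilon_i\xi_i^s$. We call each summand a *piece* and $\iota_a(\Sigma)$ its *carrier*. A piece vanishes on a power of the ideal of its carrier.

The coefficient of $\mathcal T$ has one piece carried by the diagonal $x_1=\dots=x_N$. For each surjection $a:[N]\to[2]$ with fibre sizes $\beta_1,\beta_2$, it also has the piece
$$u\mapsto(-1)^{N+1}(\beta_1-1)!(\beta_2-1)!\iint_{\mathbb R_+^2}u(\iota_ay)\,y_1^{-\beta_1}y_2^{-\beta_2}e^{-y_1-y_2}\,dy.\tag{12}$$
This is defined when $y_1^{\beta_1}y_2^{\beta_2}$ divides $u\circ\iota_a$. Extend it to any linear functional of $u\circ\iota_a$, and treat the diagonal piece likewise.

Call two formal functionals *equivalent* if, for each $N\ge1$, they agree on the multiples of some power of $x_1\cdots x_N$. Suppose, for contradiction, that $\mathcal T$ is equivalent to a finite sum of terms.

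**Normalization.** If $y_j=y_{j'}$ on $\Sigma$, identify the variables of these two points. If $y_j=0$ on $\Sigma$, set that point's variables to zero and delete it. This removes only pieces carried within coordinate hyperplanes. Both operations preserve equivalence and the condition on $\tau_e$. We may thus assume that the coordinates are distinct and nonzero on every $\Sigma$.

The *complexity* of a term is $(M,\dim\Sigma)$, ordered lexicographically. Choose a representation whose largest complexity is as small as possible. By averaging, assume that its collection of terms is invariant under relabeling points.

**Isolating a carrier.** Fix $N$. Let $Z\subseteq\mathbb R^N$ be a subspace contained in no coordinate hyperplane and in no carrier other than $Z$ itself. Choose linear coordinates $(y,\eta)$ with $Z=\{\eta=0\}$. Let $\Lambda$ be the sum of the pieces of the representation with carrier $Z$, minus those of $\mathcal T$. We claim:

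$(\ast)$ $\Lambda$ vanishes on all multiples of some nonzero product of linear forms in $y$.

For each other carrier, choose a linear form that vanishes on it but not on $Z$. Let $\omega$ be a high power of the product of these forms and $x_1\cdots x_N$. All other pieces kill the multiples of $\omega$, so $\Lambda$ does too.

Put $\omega_0(y)=\omega(y,0)$. For large $K$, the functional $\Lambda$ kills the multiples of $(\omega_0-\omega)^K$, since $\omega_0-\omega$ vanishes on $Z$. Also, $\omega$ divides $\omega_0^K-(\omega_0-\omega)^K$. So $\Lambda$ kills the multiples of $\omega_0^K$, proving $(\ast)$.

**Case 1: the largest complexity has $M\ge3$.** Fix a subspace $\Sigma$ of that complexity. List its terms as $(\Sigma,\Phi_i,L_i)$ for $i\le p$, and write $\Phi=(\Phi_1,\dots,\Phi_p)$.

Let $\mathcal A=\mathbb R[D_e:e\in\Sigma]$, also viewed as the ring of constant-coefficient differential operators on $\Sigma$. Let $\mathcal I\subseteq\mathcal A^p$ consist of the vectors $c$ for which $\sum_iL_i\circ c_i$ kills the multiples of some nonzero product of linear forms. By the product rule, $\mathcal I$ is a submodule. As $\mathcal A$ is Noetherian, $\mathcal I$ is generated by the columns of a $p\times p'$ matrix $\mathbf C$.

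Take a surjection $a:[N]\to[M]$ and put $Z=\iota_a(\Sigma)$. A carrier containing $Z$ has at least $M\ge3$ distinct coordinates, so it does not come from $\mathcal T$. By maximality of the complexity, it equals $Z$ and comes from a relabeling of $(\Sigma,a)$. Expand $\Phi_{i,a}(\partial)=\sum_\kappa c_{\kappa,i}(\partial_y)\partial_\eta^\kappa$. Invariance under relabeling gives
$$\Lambda(u)=M!\sum_{\kappa,i}L_i\big(c_{\kappa,i}(\partial_y)\,\partial_\eta^\kappa u|_{\eta=0}\big).$$
Testing $(\ast)$ on $u=\omega_0^Kf(y)\eta^\kappa$ shows that every vector $c_\kappa$ lies in $\mathcal I$. Hence $\Phi_a\in\mathbf C\,\mathbb R[\xi]^{p'}$.

Let $\beta_j=|a^{-1}(j)|$, and let $\mathcal J^\beta$ be the part of $\mathcal J$ of degree $\beta_j$ in the variables of point $j$, for each $j$. The map $\Psi\mapsto\Psi_a$ identifies $\mathcal J^\beta$ with the polynomials in $\xi$ that are symmetric within each fibre of $a$. Under this map, $D_e$ becomes multiplication by $\sum_ie_{a(i)}\xi_i$.

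The ring $\mathbb R[\xi]$ is free over $\mathcal A$, and symmetrization is $\mathcal A$-linear. Consequently $\mathcal J^\beta$ is a flat $\mathcal A$-module, and the $\beta$-part of $\Phi$ lies in $\mathbf C(\mathcal J^\beta)^{p'}$. Now set
$$\mathcal F=\mathcal J\Big/\sum_j\mathcal J_{[M]\setminus\{j\}}\ \cong\prod_{\beta_1,\dots,\beta_M\ge1}\mathcal J^\beta.$$
We have shown that the image of $\Phi$ in $\mathcal F^p$ lies in $\mathbf C\mathcal F^{p'}$.

Let $\Gamma$ take a module to its elements that are killed by a power of every $\tau_e$, $e\in\Sigma$. The next lemma says that this factorization can be carried out within $\Gamma$.

**Lemma B.4.** *If $\Phi\in(\Gamma\mathcal J)^p$ has image in $\mathbf C\mathcal F^{p'}$, then*
$$\Phi=\mathbf C\Psi+\sum_j\Phi^{(j)}\qquad\text{with}\quad\Psi\in(\Gamma\mathcal J)^{p'},\quad\Phi^{(j)}\in(\Gamma\mathcal J_{[M]\setminus\{j\}})^p.$$

The series $\Phi^{(j)}$ give terms with $M-1$ points, after projecting $\Sigma$. The rest is a sum of terms $(\Sigma,\Psi_l,L_l')$, where each $L_l'=\sum_iL_i\circ\mathbf C_{il}$ kills an ideal $(\prod_s\phi_s^K)$ for pairwise nonproportional linear forms $\phi_s$.

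That ideal equals $\bigcap_s(\phi_s^K)$. So $L_l'$ is a sum of functionals, each killing one ideal $(\phi_s^K)$. Such a functional has the form
$$f\mapsto\sum_{t<K}L_t''\big((\partial_e^tf)|_{\ker\phi_s}\big),$$
with $e\in\Sigma$ transversal to $\ker\phi_s$. This gives terms $(\ker\phi_s,D_e^t\Psi_l,L_t'')$ of smaller dimension.

Doing this for every $\Sigma$ of the largest complexity, and normalizing again, contradicts minimality.

**Case 2: all terms have $M\le2$.** Choose $K$ so that every $\Phi$ attached to $\Sigma=\mathbb R^2$ has degree less than $K$ in each of $v_{1,0}$ and $v_{2,0}$. Take
$$N=K+2,\qquad Z=\{x_1=\dots=x_{N-1}\},\qquad y=(x_1,x_N).$$
All carriers have dimension at most two, so $(\ast)$ applies. It gives a nonzero square $u(x_1,x_N)$, divisible by $(x_1x_N)^N$, with $\Lambda(u)=0$.

Consider a piece of (11) with carrier $Z$. Each monomial of its $\Phi_a$ omits fewer than $K$ of the variables $\xi_1,\dots,\xi_{N-1}$. It therefore contains one of $\xi_2,\dots,\xi_{N-1}$, and the corresponding derivative kills $u$. So the terms contribute zero to $\Lambda(u)$.

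The two pieces (12) with carrier $Z$ are equal, and they are nonzero on the square $u$. Hence $\Lambda(u)\ne0$, a contradiction. ∎

### B.4 Proof of Lemma B.4

The functor $\Gamma$ is torsion with respect to the ideal $(\tau_e:e\in\Sigma)$ in the polynomial ring $\mathbb R[\tau_e:e\in\Sigma]$. Call a module *acyclic* if its higher local cohomology for this ideal vanishes. We use two standard facts.

1. If $0\to X_t\to\dots\to X_0\to X\to0$ is exact and the $X_i$ are acyclic, then $X$ is acyclic and the sequence remains exact under $\Gamma$. This follows by splitting it into short exact sequences from the left.
2. For a homomorphism $R\to R'$ of Noetherian rings, an ideal $\mathfrak a\subseteq R$ and an $R'$-module $X$, we have $H^i_{\mathfrak a}(X)\cong H^i_{\mathfrak aR'}(X)$ [16, Theorem 4.2.1].

Let $R'=\mathbb R[\partial/\partial v_{j,0}:j\in S]$. The module $\mathcal J_S$ consists of all power series in the $v_{j,0}$ with coefficients in the space $W$ of series in the other variables. Thus $\mathcal J_S\cong\operatorname{Hom}_{\mathbb R}(R',W)$ is an injective $R'$-module. By fact 2, it is acyclic.

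The signed inclusion maps give a sequence
$$0\to\mathcal J_\varnothing\to\bigoplus_{|S|=1}\mathcal J_S\to\dots\to\bigoplus_{|S|=M-1}\mathcal J_S\to\mathcal J\to\mathcal F\to0.$$
It is exact: the part involving exactly the points of a proper subset $T$ is an augmented simplex complex on $[M]\setminus T$. By fact 1, $\mathcal F$ is acyclic, and $\Gamma\mathcal J\to\Gamma\mathcal F$ is surjective with kernel $\sum_j\Gamma\mathcal J_{[M]\setminus\{j\}}$.

By Hilbert's syzygy theorem, the map $\mathcal A^{p'}\to\mathbf C\mathcal A^{p'}$ extends to a finite free resolution. Tensor it with each flat module $\mathcal J^\beta$ and take the product over $\beta$. This gives an exact sequence
$$0\to\mathcal F^{p_t}\to\dots\to\mathcal F^{p'}\to\mathbf C\mathcal F^{p'}\to0,$$
whose maps commute with the $\tau_e$. By fact 1, $\Gamma\mathcal F^{p'}\to\Gamma(\mathbf C\mathcal F^{p'})$ is surjective.

So the image of $\Phi$ equals $\mathbf C\bar\Psi$ for some $\bar\Psi\in\Gamma\mathcal F^{p'}$. Lift $\bar\Psi$ to $\Psi\in(\Gamma\mathcal J)^{p'}$. Then $\Phi-\mathbf C\Psi$ lies coordinatewise in the kernel described above. ∎

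## C Proofs of Proposition 3.2 and Theorem 3

Both proofs use $r$ blocks of relative sizes $\mu_B\le2/r$, and independent rows that are constant on blocks and then centered.

### C.1 Proof of Proposition 3.2

Each row is zero with probability $1/2$. Otherwise it has independent uniform values $\pm\alpha/2$ on the blocks, before centering. In the second case $\mathbb E|s_i^2-\alpha^2/4|\le\alpha^2/(2r)$.

With probability at least $1-k^2/r\ge1/2$, the user's items lie in distinct blocks. Her ranking is then uniform in both cases, and the other users' data are independent of her row. The Bayes risk is therefore at least
$$\frac12\cdot\frac{\alpha^2}8-\frac{\alpha^2}{4r}\ge\frac{\alpha^2}{32}.\qquad∎$$

### C.2 Proof of Theorem 3

Give the blocks i.i.d. weights from $\nu=\sum_{a=1}^Np_a\delta_{w_a}$, with $p$ in the open simplex and $w_a\in(1,e^\alpha)$. A user's comparisons form a multigraph on the blocks. Outcomes in different components are independent.

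Up to relabeling, the outcome laws of all multigraphs with at most $2m$ edges are described by $K=K(m)$ probabilities. Each is polynomial in $p$ and rational in $w$. Take $N>K+1$. Then there is a nonzero vector $\dot p(p,w)$ of rational functions, with $\sum_a\dot p_a=0$, along which all $K$ probabilities have zero derivative.

The derivative of $\sigma^2(\nu)$ along $\dot p$ is a polynomial in the $\log w_a$. Its coefficient of $\log^2w_a$ is $\dot p_a(1-2p_a)$. The functions $\log w_a$ are algebraically independent over the rational functions, so this derivative is not identically zero. Follow the flow of $\dot p$ for a short time from a point where it is nonzero. This yields $\nu_0,\nu_1$, depending only on $m$ and $\alpha$, with the same $K$ probabilities and with $\sigma^2(\nu_0)\ne\sigma^2(\nu_1)$.

A component with more than $2m$ edges contains a sequence of $2m+1$ edges in which each edge after the first meets an earlier one. This has probability
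$$O_m\big(k(k/r)^{2m}\big)=O_m(r/d_1^2)=o(1/d_1).$$
So the full data under $\nu_0$ and $\nu_1$ are within $o(1)$ in total variation. Under $\nu_h$, the trace of $G$ concentrates at $(1-\sum\mu_B^2)\sigma^2(\nu_h)$. These two values differ by a constant, and the testing argument of Theorem 2(a) completes the proof. ∎
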